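# Quadratic Activation Bounds Are the Limit of Efficient Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

CROWN certifies a neural network by enclosing each activation function between two lines or, in the last hidden layer, between two parabolas. Many tighter certifiers have followed, but it has not been known where polynomial-time certification must stop. We show that in the worst case it stops at quadratic bounds on single neurons, applied in every layer and chosen optimally.

Fix any network, of any depth and with any Lipschitz activation. Widen it by copying each neuron and rotating the copies, which increases no spectral norm. We prove that it is NP-hard to distinguish widenings whose worst-case margin nearly equals the quadratic certificate from widenings that keep the original network's margin against mean-square perturbations. Under the Unique Games Conjecture, the same holds with the exact $\ell_\infty$ margin. Hence, on every class closed under widening, no efficient certifier has a better worst-case guarantee for these margins than quadratic bounds.

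As an application, assuming only $\mathrm{P}\ne\mathrm{NP}$, the best error achievable for $m$-layer ReLU networks on $\ell_p$ balls with $p\ge2$ is $1-\pi^2/(8m)+O(m^{-2})$ times the error guarantee of the operator-norm bound.

## 1 Introduction

A robustness certificate proves that a classifier keeps its prediction throughout a ball around an input. Exact certification is NP-hard [2], so practical methods compute a lower bound on the classification margin. CROWN, due to Zhang, Weng, Chen, Hsieh and Daniel [1], gives such a bound for general activations. It needs only inequalities satisfied by one neuron at a time.

Section 3.3 of [1] also allows these inequalities to be quadratic in one layer. This suggests a ladder of stronger methods: quadratic bounds in all layers, bounds of higher degree, bounds on groups of neurons, and branching. Each step helps on some networks. How far up this ladder does the *guarantee* keep improving?

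We show that it stops at the first step. This holds for every activation and depth, and against every polynomial-time algorithm. Our contributions are the following.

- **Every gap of quadratic bounds yields a hardness result with the same gap** (Theorem 3.5). The hard networks have the same depth, activation and bias values as the network exhibiting the gap, and no larger spectral norms.
- **Quadratic bounds are therefore optimal** on every class closed under widening (Corollary 3.6). This assumes $\mathrm P\ne\mathrm{NP}$ for the mean-square margin, and the Unique Games Conjecture (UGC) for the exact $\ell_\infty$ margin.
- **The optimal error can be calculated** (Theorems 3.7 and 3.8). We determine it up to $O(m^{-2})$ for $m$-layer ReLU networks. For two layers and the mean-square margin, we determine it exactly for ReLU and within a factor of two for every activation.

## 2 Background and Related Work

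Katz et al. [2] proved that ReLU verification is NP-hard, and Weng et al. [3] proved logarithmic inapproximability of the minimum $\ell_1$ distortion. Exact verification stays hard under random parameter noise [4]. These results do not identify a best efficient certifier. The convex relaxation barrier of Salman et al. [5] and its multi-neuron counterpart [6] limit particular families of relaxations.

The certifier that we prove optimal is essentially known. It belongs to the quadratic-constraint framework of Fazlyab, Morari and Pappas [7]. For ReLU it is the semidefinite program of Raghunathan, Steinhardt and Liang [8], without the intervals on hidden neurons. Recent work makes such bounds scalable [9] or strengthens them with constraints between neurons [10]. The exactness of quadratic relaxations after amplification, of which Theorem 3.4 is an instance, is a classical theme in robust control [11].

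The closest earlier results come from hardness of approximation. Raghavendra [12] turned semidefinite integrality gaps for constraint satisfaction problems into Unique Games hardness. Raghavendra and Steurer [13] did so for the Grothendieck problem. Guruswami et al. [14] and Briët, Regev and Saket [15] avoided UGC for certain norm problems by encoding Smooth Label Cover in a subspace. In particular, [15] gives the optimal factor $\sqrt{\pi/2}$ for the $\ell_2\to\ell_1$ norm, which is a special two-layer network. We use Raghavendra's strategy, the outer reductions of [14, 15, 16], and the invariance principle [17].

Those problems score the output of one nonlinear step. In a deep network that output feeds further nonlinearities, so the reduction must preserve its joint behavior with all other neurons. Our new ingredient is a gadget that can be composed in this way (Appendix B).

**Table 1: Known limits of certification.**

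| Result | Multi-layer | Beyond ReLU | All efficient certifiers | Matching algorithm |
|---|---|---|---|---|
| NP-hardness [2, 3] | ✓ | × | ✓ | × |
| Convex barrier [5] | ✓ | ✓ | × | within its family |
| $\ell_2\to\ell_1$ norm [15] | × | × | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 3 Quadratic bounds: an optimal framework for certifying neural networks

**Overview of our results.** Section 3.1 defines the certificate. Section 3.2 states its optimality. Section 3.3 calculates optimal errors for concrete classes. The longer proofs are in the appendices.

### 3.1 General framework

**Notations.** An $m$-layer network has input $x=z^{(0)}\in\mathbb R^{n_0}$ and hidden layers of widths $n_k$:
$$y^{(k)}=W^{(k)}z^{(k-1)}+b^{(k)},\qquad z^{(k)}=\sigma(y^{(k)}),\qquad k\in[m-1].$$
Its scalar output $f(x)=F(z):=W^{(m)}z^{(m-1)}+b^{(m)}$ is the margin of the predicted class over a target class. We index hidden neurons by $i$ and input coordinates by $l$.

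The activation $\sigma$ is any Lipschitz function, rescaled to be 1-Lipschitz. We write $P(f)=\prod_k\|W^{(k)}\|_2$.

**Input perturbation.** Fix $p\in[2,\infty]$. Absorb the data point into the first bias, and let $\mathbb B(\epsilon)$ be the $\ell_p$ ball of radius $\epsilon>0$ about $0$. The *exact margin* and the *mean-square margin* are
$$\gamma^*(f,\epsilon)=\min_{x\in\mathbb B(\epsilon)}f(x),\qquad
\gamma^{\rm ms}(f,\epsilon)=\inf\Big\{\mathbb Ef(X):\big(\sqrt{\mathbb EX_l^2}\big)_l\in\mathbb B(\epsilon)\Big\}.$$
Since $f$ is Lipschitz, finitely supported random vectors $X$ suffice.

For $p=2$, $\gamma^{\rm ms}$ is the Wasserstein-robust margin, whose Lagrangian form is studied in [18, 19]. In that case it equals $\gamma^*$ for positively homogeneous $f$.

We measure errors in the unit
$$\Lambda(f,\epsilon)=\epsilon\,n_0^{1/2-1/p}P(f).$$
The operator-norm certificate $f(0)-\Lambda$ of [20] has error at most $\Lambda$.

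**Definition 3.1 (Quadratic bounds).** A *quadratic bound* on $\sigma$ is a polynomial $q(y,z)$ of degree at most two with $q(t,\sigma(t))\ge0$ for all $t\in\mathbb R$. An *input bound* is a function $c(x)=\lambda_0-\sum_l\lambda_lx_l^2$, with all $\lambda_l\ge0$, that is nonnegative on $\mathbb B(\epsilon)$.

Treat $x$ and all $z_i$ as free variables, with each $y_i$ given by its affine formula. Set
$$\mathcal L(x,z)=F(z)-\sum_iq_i(y_i,z_i)-c(x),\qquad
\gamma^Q(f,\epsilon)=\sup_{(q_i),\,c}\ \inf_{x,z}\mathcal L(x,z).$$

**Proposition 3.2 (Explicit output bounds).** Suppose $\inf\mathcal L$ is finite. Put $V_{m-1}=F$ and
$$V_{k-1}(z^{(k-1)})=\inf_{z^{(k)}}\Big[V_k(z^{(k)})-\sum_{i\in\text{layer }k}q_i(y_i,z_i)\Big].$$
Then $V_0$ is a quadratic function with $V_0\le f$, and $\inf\mathcal L=\inf_x(V_0-c)$. Consequently $\gamma^Q\le\gamma^{\rm ms}\le\gamma^*$.

*Proof.* Each infimum is finite because $\inf\mathcal L$ is, and a finite partial infimum of a quadratic is quadratic. Substituting the true activations gives $V_0\le f$. Every $X$ admissible for $\gamma^{\rm ms}$ has $\mathbb Ec(X)\ge0$, so $\mathbb Ef(X)\ge\inf\mathcal L$. Deterministic $X$ gives the last inequality. ∎

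For $m=2$, the term $\inf_z[W^{(2)}_iz-q_i(y,z)]$ is a parabola below $W_i^{(2)}\sigma(y)$. This is the CROWN-Quad bound of [1], with parabolas valid on the whole line. Pre-activation intervals can tighten the bound for an individual network. Our lower bounds also apply to certifiers that use them.

**Time complexity.** For width $n$, the backward pass consists of $m$ Schur complements and costs $O(mn^3)$. Choosing the best bounds is a convex problem. For rational or infinite $p$ and piecewise linear $\sigma$ with rational pieces, $\gamma^Q$ is computable to error $\eta$ in time polynomial in the input length and $\log(1/\eta)$. For tanh, sigmoid and arctan, the time is polynomial in the input length and in $\eta^{-1}\max_k\prod_{k'>k}\|W^{(k')}\|_2$. See Appendix A.3.

### 3.2 Optimality

**Definition 3.3 (Widening).** Choose an integer $M$ and rational $M\times M$ matrices as follows:

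- for each hidden neuron or input coordinate $a$, an orthogonal matrix $O_a$ with $O_a\mathbf 1=\mathbf 1$;
- one matrix $A$ with $\|A\|_2\le1$.

The *widening* $g$ of $f$ replaces every input coordinate and hidden neuron by $M$ copies, with the same activation and bias. The weight $W_{ia}$ becomes the block $W_{ia}O_i^\top O_a$, multiplied on the right by $A$ if $a$ is an input. Each output weight is divided equally among the $M$ copies. A radius $\epsilon$ becomes $\tilde\epsilon=\epsilon M^{1/p}$.

If all the matrices are identities, $g$ averages $M$ copies of $f$. In general, hidden-to-hidden layers keep their singular values, no spectral norm increases, and $\Lambda(g,\tilde\epsilon)\le\Lambda(f,\epsilon)$.

**Theorem 3.4 (Exactness over widenings).** Every widening $g$ of $f$ satisfies $\gamma^Q(g,\tilde\epsilon)\ge\gamma^Q(f,\epsilon)$. Moreover,
$$\gamma^Q(f,\epsilon)=\inf_g\gamma^*(g,\tilde\epsilon).$$

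Thus some widenings are nearly as fragile as the certificate allows. Our main theorem says that they cannot be efficiently told apart from robust ones.

**Theorem 3.5 (Every gap is hard).** Fix a network $f$ with rational weights and biases, rational radii $\epsilon_1,\epsilon_2>0$, and $\eta>0$.

(a) There is a polynomial-time map from 3-CNF formulas to widenings $g$ of $f$ such that
$$\begin{aligned}
\text{satisfiable}&\ \Longrightarrow\ \gamma^*(g,\tilde\epsilon_1)\le\gamma^Q(f,\epsilon_1)+\eta,\\
\text{unsatisfiable}&\ \Longrightarrow\ \gamma^*(g,\tilde\epsilon_2)\ge\gamma^{\rm ms}(g,\tilde\epsilon_2)\ge\gamma^{\rm ms}(f,\epsilon_2)-\eta .
\end{aligned}$$

(b) For $p=\infty$, under UGC, there is such a map with the second conclusion replaced by $\gamma^*(g,\epsilon_2)\ge\gamma^*(f,\epsilon_2)-\eta$.

The proof takes rotations that nearly attain the infimum in Theorem 3.4 and passes to their tensor powers. An input depending on one tensor factor still attains the fragile value. On an input spread over many factors, the rotations almost commute with $\sigma$. They then cancel layer by layer, and $g$ behaves like $f$ on a random input. The matrix $A$ encodes a labeling problem, so that inputs of the first kind are available only when that problem has a good solution.

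**Corollary 3.6 (Optimality of quadratic bounds).** Assume $\mathrm P\ne\mathrm{NP}$. Let $\mathcal C$ be a class of instances $(f,\epsilon)$ with rational weights and biases, closed under widening. Let $\mathcal A$ be a polynomial-time algorithm with $\mathcal A\le\gamma^*$ on $\mathcal C$. For every $e\ge0$,
$$\gamma^{\rm ms}-\mathcal A\le e\Lambda\ \text{ on }\mathcal C\quad\Longrightarrow\quad\gamma^{\rm ms}-\gamma^Q\le e\Lambda\ \text{ on }\mathcal C .$$
For $p=\infty$, assuming also UGC, the same holds with $\gamma^*$ in place of $\gamma^{\rm ms}$.

*Proof.* Suppose some instance has $\gamma^{\rm ms}-\gamma^Q>e\Lambda+2\eta$. Apply Theorem 3.5 with $\epsilon_1=\epsilon_2=\epsilon$. (Rationality of the radii serves there only to write them down.) On satisfiable formulas, $\mathcal A(g)\le\gamma^Q(f,\epsilon)+\eta$. On unsatisfiable ones,
$$\mathcal A(g)\ge\gamma^{\rm ms}(f,\epsilon)-\eta-e\Lambda(f,\epsilon),$$
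which is strictly larger. A fixed rational threshold then decides 3-SAT. The second statement follows in the same way from part (b). ∎

A class is closed under widening if it is specified by depth, activation, upper bounds on spectral norms and bias magnitudes, ratios of layer widths, orthogonality of hidden-to-hidden layers, or signs of output weights.

**Certified lower bound of minimum distortion.** Suppose one network is robust at $\ell_\infty$ radius $\epsilon_2$ but has $\gamma^Q<0$ at a smaller radius $\epsilon_1$. By Theorem 3.5(b), under UGC it is NP-hard to approximate the minimum distortion of its widenings within a factor below $\epsilon_2/\epsilon_1$. If $\gamma^{\rm ms}(f,\epsilon_2)>0$, this holds without UGC and for any $p\ge2$.

### 3.3 Case studies: ReLU, tanh, sigmoid and arctan

Theorem 3.5 reduces hardness proofs to calculations on small networks. Put $c_m=\cos^m\frac{\pi}{2m}$.

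**Theorem 3.7 (Optimal error at depth $m$).**

(a) If $\sigma$ is nondecreasing and 1-Lipschitz, as all four activations are, then every $m$-layer network satisfies $\gamma^*-\gamma^Q\le c_m\Lambda$.

(b) Let $m\ge3$ and $e<c_{m-1}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm satisfies $0\le\gamma^*-\mathcal A\le e\Lambda$ on all $m$-layer ReLU networks.

Both $c_m$ and $c_{m-1}$ equal $1-\pi^2/(8m)+O(m^{-2})$. This theorem concerns the exact margin, for every $p\in[2,\infty]$, and does not use UGC. Part (b) comes from a network of width one.

For two layers, the optimal error is governed by how well two moments determine the mean activation. Define
$$\Delta(\sigma)=\sup\frac{\mathbb E\sigma(Y)-\mathbb E\sigma(Y')}{s},$$
where $Y,Y'$ range over random variables with a common mean and a common standard deviation $s>0$.

**Theorem 3.8 (Two layers).** Let $e(\sigma)$ be the least $e$ such that $\gamma^{\rm ms}-\gamma^Q\le e\Lambda$ for all two-layer networks. Then
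$$\Delta(\sigma)/2\le e(\sigma)\le\Delta(\sigma),\qquad e(\mathrm{ReLU})=1/4 .$$
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time certifier guarantees a constant below $e(\sigma)$.

## 4 Conclusion

Quadratic bounds on single neurons give the best worst-case guarantee available in polynomial time on every class closed under widening. This holds for the mean-square margin if $\mathrm P\ne\mathrm{NP}$, and for the exact $\ell_\infty$ margin under UGC as well.

Stronger verifiers can still do much better on particular trained networks. A proof that they do must use a property that widening can destroy, such as small width, sparsity, convolutional structure or narrow pre-activation intervals. We leave open the case $p<2$, and the analogue of Corollary 3.6 for the exact margin at finite $p$.

## References

[1] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS 2018.

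[2] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV 2017.

[3] T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. ICML 2018.

[4] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.

[5] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS 2019.

[6] Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.

[7] M. Fazlyab, M. Morari, G. Pappas. Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming. IEEE Trans. Automatic Control, 2022.

[8] A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS 2018.

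[9] H.-M. Chiu, H. Chen, H. Zhang, R. Y. Zhang. SDP-CROWN. ICML 2025, arXiv:2506.06665.

[10] H. J. Zhang, A. Papalia, M. Everett, D. Rosen. (DNN)²: doubly non-negative relaxations for deep neural networks. arXiv:2608.24743.

[11] A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. J. Math. Systems, Estimation, and Control, 1993.

[12] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[13] P. Raghavendra, D. Steurer. Towards computing the Grothendieck constant. SODA 2009.

[14] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms, 2016.

[15] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. Theory of Computing, 2017.

[16] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Computing, 2007.

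[17] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Annals of Mathematics, 2010.

[18] A. Sinha, H. Namkoong, R. Volpi, J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571.

[19] S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. ICML 2020.

[20] C. Szegedy et al. Intriguing properties of neural networks. ICLR 2014.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.

[23] P. Combettes, J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. SIAM J. Mathematics of Data Science, 2020.

## A Proof of Theorem 3.4

We view a block in $\mathbb R^M$ as a function on a uniform probability space, so $\langle u,v\rangle=\mathbb E_\omega[u(\omega)v(\omega)]$ and $\|\mathbf 1\|=1$. For a tuple of blocks, squared norms add.

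Let $x_l,Y_i,Z_i$ be the input, pre-activation and activation blocks of a widening. Put $\hat x_l=O_lAx_l$, $\hat y_i=O_iY_i$ and $\hat z_i=O_iZ_i$. The hatted variables satisfy the affine equations of $f$ at each $\omega$, and
$$\hat z_i=O_i\,\sigma(O_i^\top\hat y_i),\qquad g(x)=\mathbb E_\omega F(\hat z(\omega)).\tag{1}$$
The map $\hat y_i\mapsto\hat z_i$ is 1-Lipschitz and acts as $\sigma$ on constants. Hence $g(0)=f(0)$, and $g$ is $P(f)$-Lipschitz in the normalized norm.

### A.1 The moment form

Let $C_\sigma\subset\mathbb R^5$ be the closed convex hull of the points $(t,\sigma(t),t^2,t\sigma(t),\sigma(t)^2)$. Call a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most two in $(x,z)$ *feasible* if:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}$ is nonnegative on squares of affine functions;
- $\big((\tilde{\mathbb E}x_l^2)^{1/2}\big)_l\in\mathbb B(\epsilon)$;
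- $\tilde{\mathbb E}(y_i,z_i,y_i^2,y_iz_i,z_i^2)\in C_\sigma$ for every $i$.

The first condition says that $1,x_l,z_i$ can be represented by Euclidean vectors, with $\tilde{\mathbb E}$ giving their inner products and $1$ represented by a unit vector.

**Lemma A.1.** $\gamma^Q=\min\tilde{\mathbb E}F$, where the minimum is over feasible functionals.

*Proof.* Let $\mathcal K$ be the convex cone of polynomials $s+\sum_iq_i(y_i,z_i)+c$, where $s$ is a nonnegative quadratic, hence a sum of squares. Then $\gamma^Q=\sup\{\gamma:F-\gamma\in\mathcal K\}$. A feasible functional is nonnegative on $\mathcal K$, so $\tilde{\mathbb E}F\ge\gamma^Q$.

The cone contains $\epsilon^2-x_l^2$ and $2y_i^2+2\sigma(0)^2-z_i^2$. By induction over layers, it contains $R-|x|^2-|z|^2$ for some $R$. Every quadratic with sufficiently small coefficients becomes nonnegative after adding $1+|x|^2+|z|^2$. Thus $1$ is an interior point of $\mathcal K$, and $\gamma^Q$ is finite.

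The polynomial $F-\gamma^Q$ is not interior. Separation gives a nonzero $\tilde{\mathbb E}$ that is nonnegative on $\mathcal K$ and has $\tilde{\mathbb E}(F-\gamma^Q)\le0$. Since $1$ is interior, we may normalize $\tilde{\mathbb E}1=1$.

The closed half-spaces containing $C_\sigma$ correspond to quadratic bounds, which gives the neuron conditions. Nonnegativity on input bounds and duality for the $\ell_{p/2}$ norm give the input condition. ∎

**The ReLU case.** Write $u=z$ and $v=z-y$. Given the first condition, the neuron condition is equivalent to
$$\tilde{\mathbb E}u\ge0,\qquad\tilde{\mathbb E}v\ge0,\qquad\tilde{\mathbb E}[uv]=0.\tag{2}$$
Necessity is clear. For sufficiency, place mass $(\tilde{\mathbb E}u)^2/\tilde{\mathbb E}u^2$ at $t=\tilde{\mathbb E}u^2/\tilde{\mathbb E}u$, and mass $(\tilde{\mathbb E}v)^2/\tilde{\mathbb E}v^2$ at $t=-\tilde{\mathbb E}v^2/\tilde{\mathbb E}v$. These masses sum to at most one by Bessel's inequality. Place the rest at $0$. Cases with a zero denominator are limits of these.

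### A.2 The two inequalities

**Lower bound.** Given $(q_i)$ and $c$ for $f$, use $q_i/M$ on every copy of neuron $i$. Use the input bound $\lambda_0-\sum_l\lambda_l\|x_l\|^2$. It is valid because $p\ge2$ implies $(\|x_l\|)_l\in\mathbb B(\epsilon)$ whenever $x\in\mathbb B(\tilde\epsilon)$.

The average of $q_i(Y_i,Z_i)$ depends only on the inner products of $\mathbf 1,Y_i,Z_i$. It therefore equals the average of $q_i(\hat y_i,\hat z_i)$. Also $\|x_l\|\ge\|\hat x_l\|$. So for all free values of $x$ and $Z$, the Lagrangian of $g$ is at least
$$\mathbb E_\omega\mathcal L(\hat x(\omega),\hat z(\omega))\ge\inf\mathcal L.$$
This proves $\gamma^*(g,\tilde\epsilon)\ge\gamma^Q(g,\tilde\epsilon)\ge\gamma^Q(f,\epsilon)$.

**Upper bound.** The following lemma completes the proof of Theorem 3.4.

**Lemma A.2.** For every $\eta>0$ there is a widening $g_1$ with some block size $B$, rotations $T_a$ and $A=I$, together with an input $t\in\mathbb B(\epsilon B^{1/p})$, such that $g_1(t)\le\gamma^Q(f,\epsilon)+\eta$.

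*Proof.* For large $B$, represent an optimal $\tilde{\mathbb E}$ by vectors $\mathbf 1,x_l',y_i',z_i'\in\mathbb R^B$. They satisfy the affine equations of $f$. Below, $o(1)$ refers to $B\to\infty$.

Approximate the moments of neuron $i$ by a finite convex combination, and round its weights to multiples of $1/B$. This gives $t_i\in\mathbb R^B$ such that $(t_i,\sigma(t_i))$ has the first and second moments of $(y_i',z_i')$, up to $o(1)$.

For an input $l$, choose $t_l$ with entries $\pm\|x_l'\|$ and with mean $\langle\mathbf 1,x'_l\rangle+o(1)$. Then $t=(t_l)_l$ lies in the required ball.

A centered pair of vectors with covariance $\Sigma$ has the form $U\Sigma^{1/2}$, where $U$ is an orthonormal frame in $\mathbf 1^\perp$. Any two such frames are related by an orthogonal map fixing $\mathbf 1$. Since $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_2\le\|\Sigma-\Sigma'\|_2^{1/2}$, there are such maps with
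$$\|T_it_i-y_i'\|,\quad\|T_i\sigma(t_i)-z_i'\|,\quad\|T_lt_l-x_l'\|\ =\ o(1).$$
We may take them rational: write each as a product of reflections along vectors of $\mathbf 1^\perp$, and approximate those vectors by rational ones in $\mathbf 1^\perp$.

It follows that $\|T_i\sigma(T_i^\top y_i')-z_i'\|=o(1)$. By (1) and induction over layers, $\|\hat z_i-z_i'\|=o(1)$ on input $t$. Hence $g_1(t)=\tilde{\mathbb E}F+o(1)$. ∎

### A.3 Computing the certificate

Let $\sigma$ be piecewise linear. On each piece, the five moments are linear in the mass and the first two moments of $t$. The closure of the possible triples is described by a $2\times2$ semidefinite constraint and one linear inequality. This gives an explicit semidefinite description of $C_\sigma$.

The induction in Lemma A.1 bounds all feasible moments by $2^{\rm poly}$, where poly denotes a polynomial in the input length. Impose such a bound, and relax each neuron condition to distance at most $\delta$ from $C_\sigma$. The resulting convex set contains a ball of radius $\delta2^{-\rm poly}$, around the moments of the true evaluation at $0$ with small independent noise added. The ellipsoid method therefore applies.

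The construction in Lemma A.2 turns a relaxed solution into a widening with $\gamma^*\le\tilde{\mathbb E}F+2^{\rm poly}\sqrt\delta$. So the relaxed optimum lies in $[\gamma^Q-2^{\rm poly}\sqrt\delta,\ \gamma^Q]$.

Tanh, sigmoid and arctan have piecewise linear approximations with uniform error $\eta'$ and $\mathrm{poly}(1/\eta')$ pieces. By (1), this replacement changes the output of every widening by at most
$$\eta'\sum_k\sqrt{n_k}\prod_{k'>k}\|W^{(k')}\|_2.$$
By Theorem 3.4, it changes $\gamma^Q$ by at most the same amount.

## B Tensor rotations almost commute with activations

Give $[B]^K$ the uniform measure, and let $\mathbb E_j$ average over coordinate $j$. For a scalar- or vector-valued function $h$, define
$$\mathrm{Inf}_j(h)=\|h-\mathbb E_jh\|^2=\tfrac12\mathbb E|h(\omega)-h(\omega^{(j)})|^2,$$
where $\omega^{(j)}$ resamples coordinate $j$. Call $h$ *$(I,\tau)$-spread* if
$$\|h\|^2+\sum_j\mathrm{Inf}_j(h)\le I\qquad\text{and}\qquad\max_j\mathrm{Inf}_j(h)\le\tau.$$

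A function has *degree* at most $D$ if it is a sum of functions of at most $D$ coordinates. Let $h^{\le D}$ be the orthogonal projection of $h$ onto such functions. We use these standard facts [21, Chapters 8 and 10].

1. Composing with an $L$-Lipschitz map multiplies each influence by at most $L^2$.
2. $\|h-h^{\le D}\|^2\le D^{-1}\sum_j\mathrm{Inf}_j(h)$.
3. A scalar function of degree at most $D$ satisfies $\mathbb Eh^4\le(9B)^D\|h\|^4$.

If $T$ is orthogonal and $T\mathbf 1=\mathbf 1$, then applying $T$ in any one coordinate commutes with every $\mathbb E_j$. It therefore preserves norms, degrees and influences.

**Lemma B.1.** Fix a 1-Lipschitz $\sigma$, an integer $B$, and $I,\eta>0$. There is $\tau>0$ such that, for every $K$, every orthogonal $T$ fixing $\mathbf 1$, and every $(I,\tau)$-spread scalar function $h$,
$$\|\sigma(T^{\otimes K}h)-T^{\otimes K}\sigma(h)\|\le\eta .$$

*Proof.* Write $\mathbf T=T^{\otimes K}$ and $w=(h,\sigma(h))$. For a pair $u=(u_1,u_2)$, let $\Psi(u)=\|u_2-\sigma(u_1)\|$. Then $\Psi$ is 2-Lipschitz and $\Psi(w)=0$. We must bound $\Psi(\mathbf Tw)$.

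By facts 1 and 2, we can choose $D=D(I,\eta)$ so that $u=w^{\le D}$ satisfies $\|u-w\|\le\eta/6$. Thus
$$\Psi(u)\le\eta/3,\qquad\Psi(\mathbf Tw)\le\Psi(\mathbf Tu)+\eta/3.$$
It suffices to prove
$$|\Psi(\mathbf Tu)^2-\Psi(u)^2|\le\eta^2/3.\tag{3}$$

The function $\psi(y,z)=(z-\sigma(y))^2$ is continuous and grows at most quadratically. For any $\theta>0$, there is therefore a smooth, compactly supported $\phi$ with $|\psi-\phi|\le\theta(1+y^4+z^4)$. By fact 3, the fourth moments of $u$ and $\mathbf Tu$ are bounded independently of $K$, $T$ and $h$. Choose $\theta$ so that replacing $\psi$ by $\phi$ changes each of $\mathbb E\psi(u)$ and $\mathbb E\psi(\mathbf Tu)$ by at most $\eta^2/9$.

Now apply $T$ one coordinate at a time, as in the replacement argument of [17]. Before step $j$, write the current pair as $a+d$, where $a$ does not depend on $\omega_j$ and $\mathbb E_jd=0$. The step fixes $a$. Conditionally on the other coordinates, it preserves the mean and covariance of $d$.

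The Taylor terms of $\phi$ about $a$ of order at most two therefore have unchanged expectation. By fact 3, the remainders total at most $C\,\mathrm{Inf}_j(u)^{3/2}$, where $C$ depends only on $\phi,B,D$. Since $\mathrm{Inf}_j(u)\le2\,\mathrm{Inf}_j(h)$, summing over $j$ gives
$$|\mathbb E\phi(\mathbf Tu)-\mathbb E\phi(u)|\le2CI\sqrt{2\tau}.$$
For small $\tau$ this is at most $\eta^2/9$, which proves (3). ∎

Let $g_K$ be the widening of $f$ with rotations $T_a^{\otimes K}$ and $A=I$, where the $T_a$ come from Lemma A.2.

**Lemma B.2.**

(a) If $x_l(\omega)=t_l(\omega_j)$ for one coordinate $j$ and all $l$, then $g_K(x)=g_1(t)$.

(b) For all $I,\eta>0$ there is $\tau>0$, independent of $K$, such that every $(I,\tau)$-spread input $x$ satisfies
$$|g_K(x)-\mathbb E_\omega f(\hat x(\omega))|\le\eta.$$

*Proof.* (a) Functions of $\omega_j$ alone are closed under the affine layers and $\sigma$, and $T_a^{\otimes K}$ acts on them as $T_a$.

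(b) The function $\hat x$ is also $(I,\tau)$-spread. Let $y_i^\circ(\omega)$ and $z_i^\circ(\omega)$ be the true values in $f$ on input $\hat x(\omega)$. By fact 1, $y_i^\circ$ is $(C(1+I),C\tau)$-spread, where $C$ depends only on $f$.

Apply Lemma B.1 with $T_i^\top$ and error $\eta'$. Together with (1), this gives
$$\|\hat z_i-z_i^\circ\|\le\|\hat y_i-y_i^\circ\|+\eta'$$
when $\tau$ is small. Induction over layers bounds the output error by $\eta'\sum_k\sqrt{n_k}\prod_{k'>k}\|W^{(k')}\|_2$. Choose $\eta'$ to make this at most $\eta$. ∎

## C Proof of Theorem 3.5

Apply Lemma A.2 at radius $\epsilon_1$ with error $\eta/2$, and fix $B$, $(T_a)$ and $t$. Write $P=P(f)$ and $S=\epsilon_2^2n_0^{1-2/p}$.

Both reductions start from a graph with vertex set $V$ and a constant number $K$ of labels. Blocks are functions on $V\times[B]^K$, and $O_a=I_V\otimes T_a^{\otimes K}$. Then
$$g(x)=\mathbb E_{v\in V}\,g_K(h_v),\qquad h_v=\big((Ax_l)(v,\cdot)\big)_l.\tag{4}$$
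Apart from the size $|V|$, only $A$ depends on the instance.

### C.1 Part (a)

We use the following theorem of [14], in the form used in [15].

**Smooth Label Cover.** An instance is a regular graph with a map $\pi_{e,v}:[K]\to[K']$ for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[K]$ satisfies $e=uv$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$.

For every $\zeta>0$ there is $d$ such that, for every $\nu>0$, there are $K,K'$ with the following property. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges, even when:

- every fiber of every $\pi_{e,v}$ has at most $d$ elements;
- for every $v$ and $j\ne j'$, at most a $\nu$ fraction of the edges at $v$ have $\pi_{e,v}(j)=\pi_{e,v}(j')$;
- any $\theta$ fraction of the vertices spans at least a $\theta^2/2$ fraction of the edges.

**Parameters.** Choose constants in this order.

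1. Choose $R$ with $PS/R\le\eta/3$, and then $\theta>0$ with $P\theta R\le\eta/3$.
2. Take $\tau=\beta^2$ from Lemma B.2(b), for $I=2R^2$ and error $\eta/3$.
3. Choose $\zeta<(\theta^2/4)\,\big(\beta^2/(4R^2)\big)^2$. This fixes $d$.
4. Choose $\nu$ with $2\nu(16d^2R^2/\beta^2)^2\le\theta^2/4$.

**Construction.** Consider the functions $c_v+\sum_jh_{v,j}(\omega_j)$ on $V\times[B]^K$, where each $h_{v,j}$ has mean zero and
$$\sum_{j\in\pi_{e,u}^{-1}(a)}h_{u,j}=\sum_{j\in\pi_{e,v}^{-1}(a)}h_{v,j}\quad\text{in }\mathbb R^B,\qquad\text{for all }e=uv,\ a\in[K'].\tag{5}$$
Let $A$ be the orthogonal projection onto this subspace. It is rational and computable in polynomial time.

**Satisfiable case.** For a satisfying labeling $\ell$, put $x_l(v,\omega)=t_l(\omega_{\ell(v)})$. This input lies in $\mathbb B(\tilde\epsilon_1)$, and $Ax_l=x_l$. By (4) and Lemma B.2(a), $g(x)=g_1(t)\le\gamma^Q(f,\epsilon_1)+\eta$.

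**Unsatisfiable case.** Fix any input $x$. Stack the components $h_{v,j}$ of the functions $Ax_l$ over $l$. Equation (5) still holds, $\mathrm{Inf}_j(h_v)=\|h_{v,j}\|^2$, and these influences sum to at most $\|h_v\|^2$.

Call $v$ *large* if $\|h_v\|>R$. Call it *influential* if it is not large and some $\|h_{v,j}\|>\beta$. At every other vertex, $h_v$ is $(2R^2,\tau)$-spread.

We claim that less than a $\theta$ fraction of the vertices are influential. Suppose otherwise. For influential $v$, define
$$J_v=\{j:\|h_{v,j}\|\ge\beta/2\},\qquad J_v'=\{j:\|h_{v,j}\|\ge\beta/(4d)\}.$$
Then $|J_v|\le4R^2/\beta^2$ and $|J'_v|\le16d^2R^2/\beta^2$. By the choice of $\nu$, at least a $\theta^2/4$ fraction of the edges $e=uv$ have both ends influential, with $\pi_{e,u}$ injective on $J_u'$ and $\pi_{e,v}$ injective on $J'_v$.

On such an edge, pick $j$ with $\|h_{u,j}\|>\beta$, and let $a=\pi_{e,u}(j)$. The other terms on the left of (5) have total norm at most $\beta/4$, so both sides have norm greater than $3\beta/4$. On the right, at most one index lies in $J'_v$, and the others contribute at most $\beta/4$. Hence some $j'\in J_v$ has $\pi_{e,v}(j')=a$.

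Label each influential $v$ independently and uniformly from $J_v$. The expected fraction of satisfied edges is at least $(\theta^2/4)\big(\beta^2/(4R^2)\big)^2>\zeta$. This contradiction proves the claim.

Now let $x$ be a finitely supported random input admissible for $\gamma^{\rm ms}(g,\tilde\epsilon_2)$. Since $p\ge2$, the vector $\big((\mathbb E\|x_l\|^2)^{1/2}\big)_l$ lies in $\mathbb B(\epsilon_2)$. In particular, $\mathbb E_{x,v}\|h_v\|^2\le S$.

Draw $x,v,\omega$ independently. Set $X=0$ if $v$ is large or influential, and otherwise set $X_l=\big(T_l^{\otimes K}(h_v)_l\big)(\omega)$. Then $\mathbb EX_l^2\le\mathbb E\|x_l\|^2$, so $X$ is admissible for $\gamma^{\rm ms}(f,\epsilon_2)$.

Use Lemma B.2(b) at spread vertices and $g_K(h_v)\ge f(0)-P\|h_v\|$ at the others. Equation (4) gives
$$\mathbb Eg(x)\ \ge\ \mathbb Ef(X)-\eta/3-P\theta R-PS/R\ \ge\ \gamma^{\rm ms}(f,\epsilon_2)-\eta .\qquad∎$$

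### C.2 Part (b)

We use UGC [22] in its standard regular form. An instance is a regular graph with permutations $\pi_{vu}=\pi_{uv}^{-1}$ of $[K]$ on its edges. A labeling satisfies $vu$ if $\pi_{vu}(\ell(v))=\ell(u)$. The conjecture says that for every $\delta>0$ there is $K$ such that it is NP-hard to distinguish optimum at least $1-\delta$ from optimum at most $\delta$.

**Construction.** Let $\mathcal N$ be the averaging operator that resamples each coordinate independently with a small rational probability $\rho$. It multiplies the degree-$D$ component by $(1-\rho)^D$, so
$$\sum_j\mathrm{Inf}_j(\mathcal Nh)\le\|h\|^2/\rho.$$
Define $(\Pi_{vu}h)(\omega)=h(\omega')$, where $\omega'_{\pi_{vu}(j)}=\omega_j$. Writing $x_u$ for the part of the input at $u$, let $A$ be given by
$$h_v=\mathbb E_{u\sim v}\,\Pi_{vu}\,\mathcal Nx_u .$$
By regularity, $A$ is doubly stochastic. It has spectral norm at most one and preserves $\ell_\infty$ balls.

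**Optimum at least $1-\delta$.** Take $x_l(u,\omega)=t_l(\omega_{\ell(u)})$ for a good labeling. Each component of $h_v$ differs pointwise from $t_l(\omega_{\ell(v)})$ by at most $2\epsilon_1(\rho+\delta_v)$, where $\delta_v$ is the fraction of violated edges at $v$. Hence
$$g(x)\le g_1(t)+2P\epsilon_1\sqrt{n_0}\,(\rho+\delta).$$
Fix $\rho$ so that the last term is at most $\eta/2$ for all $\delta\le\rho$.

**Optimum at most $\delta$.** Let $x\in\mathbb B(\epsilon_2)$. Every $h_v$ takes values in $\mathbb B(\epsilon_2)$. Influences are convex, so
$$\|h_v\|^2+\sum_j\mathrm{Inf}_j(h_v)\le I:=S+S/\rho.$$

Suppose $h_v$ is $(I,\tau)$-spread, and put $\hat h_v=\big(T_l^{\otimes K}(h_v)_l\big)_l$. Clipping to $[-\epsilon_2,\epsilon_2]$ is 1-Lipschitz and fixes each $(h_v)_l$. Lemma B.1, applied to clipping, makes $\|\hat h_v-\mathrm{clip}(\hat h_v)\|$ as small as we wish. With Lemma B.2(b), we can therefore choose $\tau$, independently of $K$, so that
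$$g_K(h_v)\ge\mathbb E_\omega f(\mathrm{clip}(\hat h_v(\omega)))-\eta/2\ge\gamma^*(f,\epsilon_2)-\eta/2 .$$

Let $\theta$ be the fraction of vertices where $h_v$ is not spread. Let $j_v$ be the most influential coordinate of $h_v$, and put
$$J_v=\{j_v\}\cup\{j:\mathrm{Inf}_j(\mathcal Nx_v)\ge\tau/2\},\qquad|J_v|\le J:=1+2S/(\rho\tau).$$
At a vertex that is not spread, convexity gives
$$\mathbb E_{u\sim v}\mathrm{Inf}_{\pi_{vu}(j_v)}(\mathcal Nx_u)>\tau.$$
Each influence is at most $S$, so $\pi_{vu}(j_v)\in J_u$ for at least a $\tau/(2S)$ fraction of its neighbors. Labeling every vertex uniformly from its list shows that $\theta\tau/(2SJ^2)\le\delta$.

Choose $\delta$ small enough that this forces $\theta P\sqrt S\le\eta/2$. At every vertex,
$$g_K(h_v)\ge f(0)-P\sqrt S\ge\gamma^*(f,\epsilon_2)-P\sqrt S.$$
Averaging in (4) gives $g(x)\ge\gamma^*(f,\epsilon_2)-\eta$. ∎

## D Proofs of Theorems 3.7 and 3.8

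**Theorem 3.7(a).** Let $\tilde{\mathbb E}$ be optimal, and let $\bar x=\tilde{\mathbb E}x\in\mathbb B(\epsilon)$. Let $d^{(k)}$ be the variable $z^{(k)}$ minus its true value at $\bar x$. Since $\sigma$ has slopes in $[0,1]$, the polynomial
$$d_i^{(k)}\big((W^{(k)}d^{(k-1)})_i-d_i^{(k)}\big)$$
is a quadratic bound for neuron $i$. This is firm nonexpansiveness, which [23] uses for Lipschitz estimates.

Let $w_k=(s_k,\mu_k)\in\mathbb R_{\ge0}^2$, where $\mu_k=|\tilde{\mathbb E}d^{(k)}|$ and $s_k^2=\tilde{\mathbb E}|d^{(k)}|^2-\mu_k^2$. Apply Cauchy–Schwarz separately to the means and the centered parts:
$$|w_k|^2\le\tilde{\mathbb E}\langle d^{(k)},W^{(k)}d^{(k-1)}\rangle\le\|W^{(k)}\|_2\,\langle w_k,w_{k-1}\rangle .$$
Also $w_0=(s_0,0)$ with $s_0\le\epsilon n_0^{1/2-1/p}$, and
$$\gamma^*-\gamma^Q\le f(\bar x)-\tilde{\mathbb E}F\le\|W^{(m)}\|_2\,\mu_{m-1}.$$

If some $w_k=0$, then $\mu_{m-1}=0$ and we are done. Otherwise, let $\varphi_k\in[0,\pi/2]$ be the polar angle of $w_k$, so that $\varphi_0=0$, and put $\varphi_m=\pi/2$. Then
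$$\gamma^*-\gamma^Q\le\Lambda\prod_{k=1}^m\cos|\varphi_k-\varphi_{k-1}|\le c_m\Lambda .$$
The last step holds because the $m$ increments sum to at least $\pi/2$, and $\log\cos$ is concave and decreasing. ∎

**Theorem 3.7(b).** Take $\epsilon=1$ and the width-one ReLU network
$$y_1=x,\qquad y_2=-z_1,\qquad y_k=z_{k-1}\ \ (3\le k<m),\qquad f=-z_{m-1}.$$
It is identically zero, so $\gamma^{\rm ms}=0$. Also $\Lambda=1$.

Let $\mathbf 1,\xi$ be orthonormal and $\alpha=\pi/(2(m-1))$. Define a functional by the vectors $x=z_1=-\xi$ and
$$z_k=(\cos\alpha)^{k-1}\big[\cos((k-1)\alpha)\,\xi+\sin((k-1)\alpha)\,\mathbf 1\big],\qquad2\le k<m .$$

Condition (2) is immediate for $k=1$. For $k\ge2$, the vector $z_k$ is the orthogonal projection of $y_k$ onto the line through $z_k$, so $z_k\perp z_k-y_k$. The mean of $z_k$ is nonnegative, and the mean of $z_k-y_k$ is $\|y_k\|\sin\alpha\cos((k-1)\alpha)\ge0$.

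The functional is therefore feasible, and
$$\gamma^Q\le-(\cos\alpha)^{m-2}\sin((m-2)\alpha)=-c_{m-1}.$$
An error guarantee against $\gamma^*$ implies the same guarantee against $\gamma^{\rm ms}$, so Corollary 3.6 applies. ∎

**Theorem 3.8, lower bound.** Take $f(x)=\sigma(x+b)-\sigma(x+b)$, with two separate neurons, at radius $s$. Then $\gamma^{\rm ms}=0$ and $\Lambda=2s$.

Let $Y,Y'$ have mean $b$ and variance $s^2$. Give the first neuron the moments of $(Y',\sigma(Y'))$ and the second those of $(Y,\sigma(Y))$. The two vector configurations agree on the span of $1$ and $y$, so they can be placed in one Euclidean space. This gives
$$\gamma^Q\le\mathbb E\sigma(Y')-\mathbb E\sigma(Y).$$
By continuity, rational $b$ and $s$ suffice. Hence $e(\sigma)\ge\Delta(\sigma)/2$.

For ReLU, take $Y=\pm1$ with equal probabilities. Let $Y'$ be symmetric with variance one and $\mathbb E|Y'|\to0$. This gives $e(\mathrm{ReLU})\ge1/4$.

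**Upper bound.** Let $\tilde{\mathbb E}$ be optimal, and let $G$ be a centered Gaussian vector with the covariance of $x$ under $\tilde{\mathbb E}$. For $0\le\kappa\le1$, the vector $X=\tilde{\mathbb E}x+\kappa G$ is admissible for $\gamma^{\rm ms}$.

Let $s_i$ be the standard deviation of $y_i$ under $\tilde{\mathbb E}$. Cauchy–Schwarz gives $\sum_i|W_i^{(2)}|s_i\le\Lambda$. For $\kappa=1$, the definitions of $\Delta$ and $C_\sigma$ give
$$|\mathbb E\sigma(y_i(X))-\tilde{\mathbb E}z_i|\le\Delta(\sigma)s_i.$$
Summing proves $e(\sigma)\le\Delta(\sigma)$.

For ReLU, take $\kappa=\sqrt{\pi/8}$, so that $\mathbb E|\kappa N|=1/2$ for a standard normal $N$. It suffices to bound the discrepancy at neuron $i$ by $s_i/4$. The case $s_i=0$ is immediate, so rescale to $s_i=1$, and let $b=\tilde{\mathbb E}y_i$.

Since $2\sigma(t)-t=|t|$, the number $\tilde{\mathbb E}(2z_i-y_i)$ lies in $[\,|b|,\sqrt{1+b^2}\,]$. We therefore need
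$$\sqrt{1+b^2}-\tfrac12\ \le\ \mathbb E|b+\kappa N|\ \le\ |b|+\tfrac12 .$$
The right inequality is the triangle inequality. For the left, let $H(b)=\mathbb E|b+\kappa N|-\sqrt{1+b^2}+\tfrac12$. This function is even, $H(0)=H'(0)=H'(\infty)=0$, and
$$H''(b)=\tfrac4\pi e^{-4b^2/\pi}-(1+b^2)^{-3/2}.$$
The logarithm of the ratio of these two terms is concave in $b^2$, is positive at $0$, and tends to $-\infty$. So $H''$ changes sign once on $(0,\infty)$, from positive to negative. Hence $H'\ge0$ there, and $H\ge0$.

This proves $e(\mathrm{ReLU})=1/4$. The hardness statement is Corollary 3.6 for the class of two-layer networks. ∎
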